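\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\id}{\mathrm{id}}

\title{Fault Detectability over All Horizons for Bounded Switched Affine Models: A Cycle Test and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For hidden-mode switched affine models with bounded states, inputs, noise and interval uncertainty, Harirchi and Ozay characterized detectability of a fault within a given horizon by the infeasibility of a mixed-integer linear program. This paper strengthens their theorem to a test that covers all horizons at once. The feasible discrete choices on a window of length $m$ are arranged as the edges of a graph. If the graph has no cycle, the fault is detectable, even when the least horizon is exponential in $m$. If it has a cycle, no horizon suffices once the additive uncertainty is enlarged by $D/m$, where $D$ is the longest side of the state boxes. This bound is sharp and does not involve the dimension. A similar bound holds for measurement noise when the models are uniformly stable and their state boxes are invariant. The test decides detectability at every uncertainty level except one critical level, which it approximates to any accuracy. In the second part, we show that no algorithm can remove this exception. For one fixed pair of contractive, input-free models, with one and two modes, it is undecidable from the noise bounds whether a finite horizon exists.
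\end{abstract}

\section{Introduction}

Buildings, vehicles and power networks are monitored by software that compares sensor data with a model and raises an alarm when the two disagree. The designer of such a monitor needs to know which faults it is certain to notice, how long this takes, and how much uncertainty can be tolerated.

Harirchi and Ozay \cite{HO} studied these questions for switched affine (SWA) models with hidden modes. Their main theorem \cite[Theorem~1]{HO} says that a fault is $T$-detectable exactly when a mixed-integer linear program (MILP), called $(\mathrm P_T)$, is infeasible. A horizon is found by increasing $T$. If none exists, the search does not end. For models with noise and constraints, \cite{HO} leaves open how to tell whether a finite horizon exists.

\subsection{Contributions}

We work with the model class of \cite{HO}, including inputs and time-varying parametric uncertainty, with all admissible sets bounded. Each assignment of the discrete variables of $(\mathrm P_m)$ is a word of length $m$. The feasible words are the edges of a graph $\Gamma_m$, and the test of \cite{HO} asks whether this graph has \emph{no edge}. We ask whether it has \emph{no cycle}. The results are as follows.

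\begin{enumerate}
\item \emph{Both outcomes of the cycle test give a guarantee} (Theorem~\ref{thm:main}). An acyclic graph yields an explicit detection horizon. A cycle proves that the fault is undetectable at every horizon after the additive uncertainty is enlarged by $D/m$. No stability is needed for this. For uniformly stable models with invariant state boxes, the measurement noise can be enlarged instead.

\item \emph{The critical uncertainty level has an approximation scheme} (Corollary~\ref{cor:approx}). If there are $S$ discrete choices per step, the critical level of additive uncertainty is found to accuracy $\gamma$ from $S^{\lceil D/\gamma\rceil}$ linear programs (LPs). For fixed $S$ and $D/\gamma$, this takes polynomial time. Detectability is decided exactly at every noncritical level (Corollary~\ref{cor:alg}).

\item \emph{These bounds are tight.} The error $D/m$ is attained, and $(\mathrm P_T)$ can need a window exponentially longer than $m$ (Section~\ref{sec:ex}). Under the exponential time hypothesis, the exponential dependence on $1/\gamma$ is necessary (Proposition~\ref{pro:eth}).

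\item \emph{The exact problem is undecidable} (Theorem~\ref{thm:und}). This holds for a fixed pair with a common state matrix of norm at most $1/2$, no inputs and no parametric uncertainty. The fault only switches between two offsets, and only two noise parameters vary.
\end{enumerate}

\subsection{Literature Review on Detectability Analysis}

A horizon at which the search may stop is given in \cite[Theorem~2]{HO}, for models without inputs, noise, uncertainty or constraints. For noisy models, Harirchi, Yong and Ozay \cite{HYO} reformulate the MILP and suggest stopping when a distinguishability index levels off. This rule is a heuristic. Later work adds temporal logic constraints and nonlinear dynamics \cite{YO,JBXY}, and still tests one horizon at a time.

Graphs of finite windows are a standard tool. They appear in the $l$-complete approximations of Moor and Raisch \cite{MR} and in path-complete Lyapunov methods \cite{AJPR,NBBJ}. The construction closest to ours is that of Le~Corronc, Girard and Goessler \cite{LGG}, who use mode words as symbolic states. Their accuracy comes from incremental stability, which makes a long mode word nearly determine the state. This fails in the presence of continuous inputs, disturbances or unstable modes. We use convexity instead, and average trajectories from overlapping windows. The cancellation behind this step is the classical one for time averages, as in the Krylov--Bogolyubov argument.

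That robustness can restore decidability is known from Fr\"anzle \cite{Fr} and Asarin and Bouajjani \cite{AB}; see also \cite{Bl}. Decidability at noncritical levels can be obtained in that way by gridding the joint state space, with about $(D/\gamma)^{2n}$ cells for $n$ states per model. The new feature of Theorem~\ref{thm:main} is a sharp rate that does not depend on $n$.

On the negative side, mortality of piecewise affine maps is undecidable \cite{BBKPT}, by a simulation that uses expanding pieces to read its memory. Reachability for linear systems is undecidable when the inputs range over a finite union of affine subspaces \cite{FOPSW}. Neither argument applies to a contraction driven by one bit from a free initial state. For a single polyhedral transition relation over the reals, the existence of an infinite trajectory is decidable; see \cite{WT} and its references. Our reduction borrows three ideas: nested computations and tilings from Hooper \cite{Ho} and Robinson \cite{Ro}, the character-like sequences studied in \cite{BCC}, and the planar grid formed by the powers of two primes, as in \cite{PSSS}. To our knowledge, forcing these structures by inequalities on the outputs of a stable linear filter is new.

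\medskip
\noindent\emph{Notation:} The infinity norm and its induced matrix norm are written $\|\cdot\|$. Absolute values and inequalities of vectors are entrywise, $\odot$ is the entrywise product, and $\mathbf 1$ is the all-ones vector. The bracket $[\,\cdot\,]$ is $1$ if the enclosed statement holds and $0$ otherwise. The exponent of a prime $p$ in $k$ is $\nu_p(k)$. We set $\inf\emptyset=\infty$. In statements about algorithms, all data are rational.

\section{Modeling Framework}

This section recalls the models of \cite{HO} and introduces a level of uncertainty for a pair of them.

\begin{definition}(SWA model)
An SWA model $\G$ with $s$ modes evolves by
\begin{equation}\label{eq:swa}
\begin{aligned}
x_{k+1}&=(A_i+\hat A_i\odot\Delta^A_k)x_k+(B_i+\hat B_i\odot\Delta^B_k)u_k+f_i+\hat f_i\odot\Delta^f_k,\\
y_k&=(C_i+\hat C_i\odot\Delta^C_k)x_k+\eta_k,
\end{aligned}
\end{equation}
where $i=\sigma_k$ is the hidden mode at time $k$. The hatted matrices are nonnegative. The entries of the $\Delta$'s range independently over $[-1,1]$. The state, input and noise lie in nonempty compact boxes $\X\subset\mathbb R^n$, $\U\subset\mathbb R^{n_u}$ and $\E\subset\mathbb R^{n_y}$.
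\end{definition}

A fault model $\G^f$ is a second SWA model of the same dimensions, with $\bar s$ modes. Its data and variables carry a bar. The joint state is $z=(x,\bar x)\in\Z\doteq\X\times\bar\X$, and $D$ is the longest side of $\Z$.

The next assumption is used only when the measurement noise is varied.

\begin{assumption}\label{a:stable}
In each model, the update in \eqref{eq:swa} maps the state box into itself for all modes, inputs and uncertainty values. There are known constants $\kappa$, $\kappa_C$ and $\rho\in(0,1)$ such that, in each model, every product of $k\ge0$ admissible state matrices has norm at most $\kappa\rho^k$ and every admissible output matrix has norm at most $\kappa_C$.
\end{assumption}

\begin{definition}\label{def:fam}(uncertainty level)
A pair $(\G,\G^f)$ generates two families of pairs, indexed by a level $\theta\ge0$. Each family comes with a constant $K$.
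\begin{itemize}
\item In the \emph{disturbance family}, $\theta\mathbf 1$ is added to every vector $\hat f_i$ of both models, and $K\doteq1$.
\item In the \emph{noise family}, defined under Assumption~\ref{a:stable}, the cube $[-\theta,\theta]^{n_y}$ is added to both noise boxes, and $K\doteq\kappa\kappa_C/(1-\rho)$.
\end{itemize}
\end{definition}

\section{Problem Statements}

We define detectability and then state the two problems that the paper addresses.

\begin{definition}($T$-detectability)
A \emph{joint trajectory} of length $T$ consists of a trajectory of each model, with $z_0,\dots,z_T\in\Z$, such that the two have the same inputs and outputs at times $0,\dots,T-1$. The pair is \emph{$T$-detectable} if it has no joint trajectory of length $T$. It is \emph{detectable} if it is $T$-detectable for some finite $T$, and \emph{undetectable} otherwise.
\end{definition}

Leaving the last state $z_T$ unconstrained would change the least horizon by at most one.

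\begin{problem}\label{p:decide}
Given a pair of SWA models, decide whether it is detectable, and if so, find a horizon $T$.
\end{problem}

\begin{problem}\label{p:level}
Given a family as in Definition~\ref{def:fam}, compute to a prescribed accuracy its \emph{critical level}
\[
\theta^*\doteq\inf\{\theta\ge0\mid\text{the pair at level $\theta$ is undetectable}\}.
\]
\end{problem}

\section{Detectability Analysis Scheme}

We first construct the window graphs and prove the cycle test. We then give converse results, and finally assemble the overall scheme.

\subsection{Window Graphs}

The uncertain entries in \eqref{eq:swa} are independent. Therefore mode $i$ can move from $x$ to $x^+$ with input $u$, noise $\eta$ and output $y$ if and only if
\begin{equation}\label{eq:op}
|x^+-A_ix-B_iu-f_i|\le\hat A_i|x|+\hat B_i|u|+\hat f_i,\qquad
|y-C_ix-\eta|\le\hat C_i|x|.
\end{equation}
This is the Oettli--Prager description of interval equations \cite{OP}, and it underlies $(\mathrm P_T)$ as well.

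Let $q$ be the number of coordinates of $(x,\bar x,u)$ that multiply an uncertain entry and take both signs in their box. A \emph{letter} $v$ specifies a mode of each model and a weak sign for each of these $q$ coordinates. There are
\[
S\doteq s\,\bar s\,2^q
\]
letters. In particular, $S=s\bar s$ if the uncertainty is additive, or if states and inputs are nonnegative.

Fix a family. Let $\Rel_v(\theta)$ be the set of $(z,z^+)\in\Z\times\Z$ for which there are an input $u\in\U\cap\bar\U$, an output $y$ and admissible noise values such that the signs agree with $v$ and \eqref{eq:op} holds at level $\theta$ for both models, in the modes given by $v$. Once the signs are fixed, all constraints are linear, also in $\theta$. Hence $\Rel_v(\theta)$ is a polytope, and in particular it is convex.

\begin{definition}(window graph)
A word $v_0\cdots v_{m-1}$ is \emph{feasible at level $\theta$} if there are $z_0,\dots,z_m$ with $(z_k,z_{k+1})\in\Rel_{v_k}(\theta)$ for $0\le k<m$. The directed graph $\Gamma_m(\theta)$ has the words of length $m-1$ as vertices. Each feasible word of length $m$ is an edge from its prefix to its suffix. Loops count as cycles.
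\end{definition}

Feasibility of a word is an LP with $O(m(n+n_u+n_y))$ variables and constraints. Up to the elimination of auxiliary variables, these are the LPs obtained by fixing the binary variables of $(\mathrm P_m)$, with its output-matching constraint included. In this language, \cite[Theorem~1]{HO} says that the pair is $m$-detectable if and only if $\Gamma_m(\theta)$ has no edge.

\subsection{The Cycle Test}

Consecutive edges of a walk have consistent letters, but the trajectories that make them feasible may be far apart. The following proposition merges these trajectories into one, with a small error at each step.

\begin{proposition}\label{pro:avg}
Let $(v_k)_{k\in\mathbb Z}$ be a sequence of letters whose factors of length $m$ are all feasible at level $\theta$. Then there are points $z_k,z_k'\in\Z$ such that, for every $k$,
\[
(z_k,z_k')\in\Rel_{v_k}(\theta)\qquad\text{and}\qquad\|z_{k+1}-z_k'\|\le D/m .
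\]
\end{proposition}

\begin{proof}
For each $a\in\mathbb Z$, choose states $z^a_a,\dots,z^a_{a+m}$ that make $v_a\cdots v_{a+m-1}$ feasible. The step from $k$ to $k+1$ lies in the $m$ windows that start at $a=k-m+1,\dots,k$. Average over these windows:
\[
z_k\doteq\frac1m\sum_{a=k-m+1}^{k}z^a_k,\qquad
z_k'\doteq\frac1m\sum_{a=k-m+1}^{k}z^a_{k+1}.
\]
All $m$ pairs $(z^a_k,z^a_{k+1})$ belong to the same convex set $\Rel_{v_k}(\theta)$, so their average $(z_k,z_k')$ does too. The sums that define $z_{k+1}$ and $z_k'$ share all terms but one, which gives
\[
z_{k+1}-z_k'=\frac1m\bigl(z^{k+1}_{k+1}-z^{k-m+1}_{k+1}\bigr).
\]
Both points on the right lie in $\Z$, so the norm is at most $D/m$.
\end{proof}

Define $\lambda_m\doteq\inf\{\theta\ge0\mid\Gamma_m(\theta)\text{ has a cycle}\}$.

\begin{theorem}\label{thm:main}
Consider the disturbance family of any pair of SWA models, or the noise family of a pair satisfying Assumption~\ref{a:stable}. Let $m\ge1$ and $\theta\ge0$.
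\begin{enumerate}
\item[(i)] If $\Gamma_m(\theta)$ has no cycle and its longest path has $\ell$ edges, then $\ell<S^{m-1}$ and the pair at level $\theta$ is $(m+\ell)$-detectable.
\item[(ii)] If $\Gamma_m(\theta)$ has a cycle, then the pair at level $\theta+KD/m$ is undetectable.
\item[(iii)] The pair at level $\theta$ is detectable if and only if $\theta<\theta^*$, and
\begin{equation}\label{eq:sandwich}
\lambda_m\;\le\;\theta^*\;\le\;\lambda_m+\frac{KD}{m}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) In an acyclic graph every walk is a path, and there are $S^{m-1}$ vertices. A joint trajectory of length $m+\ell$ gives a word whose $\ell+1$ factors of length $m$ are feasible. These would form a walk with $\ell+1$ edges, which is impossible.

(ii) Repeating the cycle gives a sequence to which Proposition~\ref{pro:avg} applies. In the disturbance family, the error $z_{k+1}-z_k'$ is absorbed by raising the level by $D/m$. Thus $(z_k)$ is an infinite joint trajectory at level $\theta+D/m$.

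In the noise family, choose for each step from $z_k$ to $z_k'$ the modes, input $u_k$, output $y_k$, noise and uncertainty values that realize it. Run $\G$ from $\tilde x_0=x_0$ with these modes, inputs and uncertainty values. The resulting states $\tilde x_k$ stay in $\X$ by Assumption~\ref{a:stable}. If $A(k)$ is the state matrix used at time $k$, then
\[
x_{k+1}-\tilde x_{k+1}=A(k)(x_k-\tilde x_k)+(x_{k+1}-x_k').
\]
Hence $\|x_k-\tilde x_k\|\le\kappa D/((1-\rho)m)$ for all $k\ge0$. Changing $\eta_k$ by at most $KD/m$ therefore makes the output at $\tilde x_k$ equal to $y_k$. The same argument applies to $\G^f$. So both models generate $(u_k,y_k)_{k\ge0}$ at level $\theta+KD/m$.

(iii) The levels at which a given word is feasible form a projection of a polyhedron, and this set is closed upwards. It is therefore empty or a closed half-line. The set of undetectable levels is the intersection over $T$ of the finite union of these sets over the words of length $T$. It is thus empty or equal to $[\theta^*,\infty)$. The two inequalities in \eqref{eq:sandwich} follow from (i) and (ii), respectively.
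\end{proof}

The certificate of \cite[Theorem~1]{HO} is the case $\ell=0$ of part (i). Part (iii) solves Problem~\ref{p:level}.

\begin{coro}\label{cor:approx}
For either family and $\gamma>0$, let $m=\max\{1,\lceil KD/\gamma\rceil\}$. By solving $S^m$ LPs, one can determine whether $\theta^*$ is finite and, if it is, compute it within $\gamma$. The running time is $S^m$ times a polynomial in $m$ and the size of the models.
\end{coro}

\begin{proof}
For each word of length $m$, one LP gives the least level at which it is feasible, or shows that there is none. Sort these levels, and use binary search with cycle detection to find $\lambda_m$. Then apply \eqref{eq:sandwich}.
\end{proof}

\begin{remark}\label{rem:one}
If $S=1$, the pair is undetectable if and only if $(z,z)\in\Rel_v(\theta)$ for some $z$, which is a single LP. This is a classical fixed point fact. The average of the steps of a joint trajectory of length $T$ is a point $(z,z')\in\Rel_v(\theta)$ with $\|z-z'\|\le D/T$, and compactness gives a point with $z=z'$. The converse is immediate.
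\end{remark}

\subsection{Converse Results}

We show that the cost in Corollary~\ref{cor:approx} has the right order in the exponent, and that Problem~\ref{p:decide} has no exact algorithm.

\subsubsection{The cost of approximation}\label{sec:eth}

The following construction is also used in Section~\ref{sec:ex}. The fault has three modes $0,1,\#$. Its state lies in a unit cube and contains two shift registers:
\begin{equation}\label{eq:reg}
\xi^+(1)=[\sigma=\#],\quad\xi^+(l+1)=\xi(l),\qquad
\zeta^+(1)=[\sigma=1],\quad\zeta^+(l+1)=\zeta(l).
\end{equation}
The system model has one mode, zero matrices and the same state box, so its output is an arbitrary point of its noise box. Any finite list of linear inequalities can then be imposed on the fault state along joint trajectories. We take the linear forms as noiseless outputs of the fault, and their permitted ranges as the noise box of the system.

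The exponential time hypothesis \cite{IP} asserts that, for some $\delta>0$, satisfiability of 3-CNF formulas in $r$ variables cannot be decided in time $O(2^{\delta r})$.

\begin{proposition}\label{pro:eth}
Under the exponential time hypothesis, no algorithm computes the critical level of a disturbance family within $\gamma$ in time $2^{o(1/\gamma)}$ times a polynomial in the size of the models. This holds even for $S=3$ and $D=1$.
\end{proposition}

\begin{proof}
Given a formula in $r$ variables, use registers $\xi$ and $\zeta$ of lengths $r+1$ and $r$. Add a state $a\in[0,1]$ with $a^+=a+[\sigma=\#]-1/(r+1)$. Represent the literals by $\zeta(l)$ and $1-\zeta(l)$. For each clause, require that the sum of its literals be at least $\xi(r+1)$.

If $(b_1,\dots,b_r)$ satisfies the formula, repeating the mode word $\#\,b_r\cdots b_1$ gives a periodic joint trajectory at level $0$, with $a=0$ before each $\#$. Hence $\theta^*=0$.

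Suppose the formula is unsatisfiable, and consider a long joint trajectory at level $\theta_0=1/(5(r+1))$. Every mode other than $\#$ lowers $a$ by at least $4\theta_0$, so $\#$ occurs at some time $k<2(r+1)$. At time $k+r+1$, every register entry is within $(r+1)\theta_0=1/5$ of the Boolean value prescribed by the modes. Thus $\xi(r+1)\ge4/5$, while some clause has literal sum at most $3/5$. This is a contradiction, so $\theta^*>\theta_0$. Accuracy $\gamma=\theta_0/2$ therefore decides satisfiability.
\end{proof}

\subsubsection{Undecidability}

Consider pairs of the form
\begin{equation}\label{eq:pair}
\G:\begin{cases}x_{k+1}=Ax_k\\ y_k=Cx_k+\eta_k\end{cases}
\qquad
\G^f:\begin{cases}\bar x_{k+1}=A\bar x_k+f_{\sigma_k},\quad\sigma_k\in\{0,1\}\\ y_k=C\bar x_k+\bar\eta_k\end{cases}
\end{equation}
with $\|A\|\le1/2$, $\|f_0\|,\|f_1\|\le1$ and $\X=\bar\X=[-2,2]^n$. Output $e$ has noise in $[-\epsilon_e,\epsilon_e]$ in both models. These pairs satisfy Assumption~\ref{a:stable}.

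There are two obstacles to encoding a computation in \eqref{eq:pair}: the state forgets its past, and no initial state is prescribed. We therefore store the computation in the mode sequence. Lemma~\ref{lem:real} describes the constraints that can be placed on this sequence. Lemma~\ref{lem:skel} uses them to create a tolerance that must become arbitrarily small along every admissible sequence. The computation is then checked up to that tolerance.

Let $\Sigma$ be a finite alphabet and $w=w_1w_2\cdots$ an infinite word over it. The index of $w$ will increase into the past. A \emph{probe} is a function
\[
k\mapsto\sum_{j\ge1}\delta^j\psi(w_{k+aj}),
\]
with an integer \emph{stride} $a\ge1$, a rational \emph{discount} $\delta\in(0,1)$ and a map $\psi:\Sigma\to\mathbb Q$. A \emph{rule} is an implication
\[
w_k=\alpha\ \Longrightarrow\ L(k)\le c,
\]
where $\alpha\in\Sigma$ and $L$ is a rational linear combination of probes. A word \emph{obeys} the rule if the implication holds for all $k\ge1$.

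\begin{lemma}\label{lem:real}
Let $P=2|\Sigma|+3$. Consider rules $(\alpha_e,L_e,c_e)$, $e=1,\dots,E$, with strides at most $11$, discounts at most $2^{-11P}$ and $|c_e|\le1$. There are rational $A,C,f_0,f_1$ as in \eqref{eq:pair} and an integer $M\ge2$, all independent of the $c_e$, with the following property. Put $\epsilon_e=1+c_e/M$ for $e\le E$, and $\epsilon_e=1$ for the other outputs. Then the pair \eqref{eq:pair} is undetectable if and only if some infinite word obeys all the rules.
\end{lemma}

\begin{proof}
\emph{Binary encoding.} Identify $\Sigma$ with $\{1,\dots,r\}$. Give $\alpha$ the codeword $110\,o_1\,0\,o_2\,0\cdots o_r\,0$ of length $P$, where $o_l=[l=\alpha]$. The bit $o_l$ comes $2l+1$ places after the first bit. In a concatenation of codewords, $11$ occurs only at the start of a codeword. Call a block of $2P$ bits \emph{legal} if it occurs in such a concatenation. Every legal block contains $11$, and one that starts with $11$ consists of two codewords. Consequently, if all blocks of length $2P$ of a sequence $\beta_1\beta_2\cdots$ are legal, then a suffix of it is a concatenation of codewords.

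For a binary block $b$, let $d_b(i)$ be the Hamming distance between $b$ and the block of $\beta$ of the same length that starts at $i$. This is an affine function of the bits. Obtain $\tilde L_e(i)$ from $L_e$ by replacing each probe with
\begin{equation}\label{eq:enc}
\sum_{j\ge1}\delta^j\sum_{\alpha\in\Sigma}\psi(\alpha)\,\beta_{i+Paj+2\alpha+1}.
\end{equation}
Choose an integer $M_0\ge1+\sup|\tilde L_e|$, the supremum being over all $e$ and all binary sequences. Impose, for every $i\ge1$, the conditions
\[
\tilde L_e(i)-M_0\,d_{\mathrm{code}(\alpha_e)}(i)\le c_e\quad(e\le E),
\qquad 1-d_b(i)\le0\quad(b\text{ illegal}).
\]
Write them all as $Y_e(i)\le c_e$, with $c_e=0$ for $e>E$. A condition of the first kind is automatic unless the codeword of $\alpha_e$ starts at $i$. In an encoded word, it is then precisely rule $e$. Hence the encoding of an obeying word satisfies all conditions. Conversely, every binary sequence that satisfies them has a suffix that encodes an obeying word.

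\emph{State-space realization.} For each pair $(a,\delta)$ occurring in a probe, and for the extra pair $(2,0)$, put
\[
\phi(i)\doteq\beta_i+\sum_{j\ge1}\delta^j\beta_{i+Paj},
\qquad\text{so that}\qquad\phi(i)=\beta_i+\delta\,\phi(i+Pa).
\]
Let $X(i)$ be the vector of all the numbers $2^{-l}\phi(i+l)$ with $0\le l<Pa$, together with a constant coordinate $1$. Within the block of $(a,\delta)$, coordinate $l\ge1$ of $X(i)$ is half of coordinate $l-1$ of $X(i+1)$. Coordinate $0$ is $\beta_i$ plus $\delta2^{Pa-1}$ times the last coordinate of that block in $X(i+1)$. Therefore
\[
X(i)=AX(i+1)+f_{\beta_i},\qquad\|A\|\le\tfrac12,\qquad f_0,f_1\in\{0,1\}^n .
\]
The extra block holds $\beta_i,\dots,\beta_{i+2P-1}$, up to scaling. Expression \eqref{eq:enc} equals
$\sum_\alpha\psi(\alpha)\bigl(\phi(i+2\alpha+1)-\beta_{i+2\alpha+1}\bigr)$. So each $Y_e(i)$ is a rational linear function of $X(i)$. Choose an integer $M\ge2$ that bounds every $|Y_e|$, and choose row $e$ of $C$ so that
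\[
C_eX(i)=2+2Y_e(i)/M\ge0 .
\]
Then $|C_eX(i)|\le2\epsilon_e$ is equivalent to $Y_e(i)\le c_e$.

\emph{Detectability.} By compactness and a diagonal argument, the pair is undetectable if and only if it has a joint trajectory on all times $k\le0$. Let $\beta_i$ be the fault mode at time $-i$. Boundedness and $\|A\|\le1/2$ force $x_k=0$ and $\bar x_{1-i}=X(i)$. Conversely, for any binary sequence these states satisfy the dynamics and lie in the state boxes. The outputs can be matched at time $1-i$ exactly when $|C_eX(i)|\le2\epsilon_e$ for all $e$. This proves the lemma.
\end{proof}

Next, let $p\in\{7,11\}$ and let $\chi$ be the Legendre symbol modulo $p$. For $t\not\equiv0$, the standard identity $\sum_{a\bmod p}\chi(a(a+t))=-1$ shows that the sets
\[
I^\pm_t\doteq\{a\in\{1,\dots,p-1\}\mid\chi(a(a+t))=\pm1\}
\]
have $(p-3)/2$ and $(p-1)/2$ elements, respectively. Each has at least two.

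Fix a rational $\mu\in(0,1/5]$. For a word $t_1t_2\cdots$ over $\{1,\dots,p-1\}$ and $1\le a\le p-1$, define
\[
b_a(k,j)\doteq\chi(a)\chi(t_{k+aj}),\qquad R_a(k)\doteq\sum_{j\ge1}\mu^j\,b_a(k,j).
\]
Each $R_a$ is a probe. Consider the rules
\begin{equation}\label{eq:skel}
R_d(k)-R_{d'}(k)\le2\bigl(R_a(k)-R_{a'}(k)\bigr)
\quad\text{for } a\in I^+_{t_k},\ a'\in I^-_{t_k},\ 1\le d,d'\le p-1 .
\end{equation}
Define the \emph{tolerance} $g_p(k)\doteq R_a(k)-R_{a'}(k)$, where $a=\min I^+_{t_k}$ and $a'=\min I^-_{t_k}$.

\begin{lemma}\label{lem:skel}
\begin{enumerate}
\item[(i)] If a word obeys \eqref{eq:skel}, then for every $\ell\ge0$ there is a residue class modulo $p^\ell$ whose positive elements $k$ all satisfy $|g_p(k)|\le\frac52\mu^{p^\ell}$.
\item[(ii)] The word given by $t_k\equiv k/p^{\nu_p(k)}\pmod p$ obeys \eqref{eq:skel}, and it satisfies $g_p(k)\ge\frac32\mu^{p^{\nu_p(k)}}$ for all $k\ge1$.
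\end{enumerate}
\end{lemma}

\begin{proof}
Call $j$ \emph{neutral at $k$} if $b_a(k,j)$ does not depend on $a$. If every $j$ is neutral, all differences $R_a(k)-R_{a'}(k)$ vanish. Otherwise, let $J$ be the least non-neutral index. Since $2\mu/(1-\mu)\le1/2$, for all $a,a'$ we have
\begin{equation}\label{eq:lead}
\bigl|R_a(k)-R_{a'}(k)-\mu^J\bigl(b_a(k,J)-b_{a'}(k,J)\bigr)\bigr|\le\tfrac12\mu^J .
\end{equation}
The largest left side of \eqref{eq:skel} thus lies in $[\frac32\mu^J,\frac52\mu^J]$. The right side is at least $3\mu^J$ if $b_a(k,J)-b_{a'}(k,J)=2$, and at most $\mu^J$ otherwise. So \eqref{eq:skel} holds at $k$ exactly when $b_a(k,J)=\pm1$ on $I^\pm_{t_k}$. Equivalently,
\begin{equation}\label{eq:window}
\chi(t_{k+aJ})=\chi(t_k+a)\quad\text{for all }0\le a<p\text{ with }p\nmid t_k+a,
\end{equation}
the case $a=0$ being trivial.

(i) We show by induction on $\ell$ that there is a class modulo $p^\ell$ at whose positive elements every $j$ with $p^\ell\nmid j$ is neutral. The bound then follows from \eqref{eq:lead}. For $\ell=0$ there is nothing to prove.

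Write the positive elements of the class for $\ell$ as $k_i=k_0+p^\ell i$, $i\ge0$, and put $h_i=\chi(t_{k_i})$. We claim that for each $i$ there are a sign $e_i$ and a residue $r_i$ such that
\begin{equation}\label{eq:pattern}
h_{i+a}=e_i\,\chi(r_i+a)\quad\text{for all }0\le a<p\text{ with }p\nmid r_i+a .
\end{equation}
If $p^\ell$ is neutral at $k_i$, this holds with $r_i=0$. Otherwise $J=p^\ell$, and \eqref{eq:window} gives it with $e_i=1$ and $r_i=t_{k_i}$.

Comparing \eqref{eq:pattern} for $i$ and $i+1$ yields
\[
\chi\bigl((a+r_i)(a+r_{i+1}-1)\bigr)\in\{0,\ e_ie_{i+1}\}\qquad(1\le a\le p-1).
\]
If $r_{i+1}-1\not\equiv r_i$, the left side takes each of the values $\pm1$ at least twice modulo $p$. It then takes both values on $1\le a\le p-1$, which is a contradiction. Hence $r_{i+1}\equiv r_i+1$ and $e_{i+1}=e_i$. It follows that $h_i=e_0\chi(r_0+i)$ whenever $p\nmid r_0+i$.

The $k_i$ with $p\mid r_0+i$ form a class modulo $p^{\ell+1}$. For such a $k_i$, and $j=p^\ell j'$ with $p\nmid j'$,
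\[
b_a(k_i,j)=\chi(a)\,h_{i+aj'}=e_0\chi(a)\chi(aj')=e_0\chi(j').
\]
So $j$ is neutral, and the induction is complete.

(ii) Let $\ell=\nu_p(k)$. For $j<p^\ell$ we have $t_{k+aj}\equiv a\,t_j$, so $b_a(k,j)=\chi(t_j)$ and $j$ is neutral. For $j=p^\ell$ we have $t_{k+aj}\equiv t_k+a$ whenever $p\nmid t_k+a$. Thus $b_a(k,p^\ell)=\pm1$ on the nonempty sets $I^\pm_{t_k}$. Hence $J=p^\ell$, the rules hold at $k$, and \eqref{eq:lead} gives the lower bound.
\end{proof}

The last ingredient is the usual encoding of a Turing machine by tiles \cite{Ro}, which we recall in the form needed. Fix a deterministic machine with a one-way tape whose halting set is $\Sigma^0_1$-complete. The head starts at cell $0$, which carries a permanent end marker, and never moves to the left of it. A halted configuration repeats forever. Include the head and control state in the cell contents. The next content of a cell is then a function $\Phi(\pi_-,\pi,\pi_+)$ of its own content $\pi$ and those of its neighbors. We let $\Phi$ ignore $\pi_-$ when $\pi$ carries the end marker. Initially, the cells after the input hold a special symbol $\square$, which $\Phi$ treats as a blank and never produces.

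A \emph{tile} is a triple $(\pi_-,\pi,\pi_+)$ such that $\pi=\square$ implies $\pi_+=\square$. Its edge colors are
\[
\mathrm{left}=(\pi_-,\pi),\quad\mathrm{right}=(\pi,\pi_+),\quad
\mathrm{bottom}=\pi,\quad\mathrm{top}=\Phi(\pi_-,\pi,\pi_+).
\]
It is \emph{live} if $\pi$ does not contain the halting state. For a given input, let $\Theta(i,h)$ be the triple around cell $i$ at time $h$, with $\pi_-$ blank for $i=0$. This is a computable tiling of the quadrant, meaning that adjacent colors match. Let $i_0$ be the first cell that initially holds $\square$.

Any tiling of the quadrant that agrees with $\Theta$ at $(0,0),\dots,(i_0,0)$ has the same middle entries as $\Theta$. For the bottom row this follows from the condition on $\square$, and for the other rows by induction. Hence
\begin{equation}\label{eq:tiling}
\text{such a tiling by live tiles exists}\iff\text{the machine does not halt.}
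\end{equation}

\begin{theorem}\label{thm:und}
There are fixed rational $A,C,f_0,f_1$ as in \eqref{eq:pair}, and a fixed partition of the outputs into three groups, with the following property. Give the groups the noise bounds $1$, $\epsilon'$ and $\epsilon''$. Then the set of positive rational $(\epsilon',\epsilon'')$ for which the pair is detectable is $\Sigma^0_1$-complete. In particular, it is undecidable.
\end{theorem}

\begin{proof}
The set is recursively enumerable, since $T$-detectability is decidable for each $T$. We reduce the halting problem of the fixed machine to it.

\emph{The rules.} Number the colors injectively, and the tiles by an injective map $\id$, using integers in $\{0,\dots,Q\}$ with $Q\ge1$. Let
\[
\Sigma=\{1,\dots,6\}\times\{1,\dots,10\}\times\{\text{live tiles}\},\qquad P=2|\Sigma|+3,
\]
and put $\mu=\min\{2^{-11P},1/(4Q+1)\}$ and $\omega=\mu^{11}$. Then $Q\omega/(1-\omega)\le1/4$. So if integers $e_j\in[-Q,Q]$ have their first nonzero term at $j_0$, then
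\begin{equation}\label{eq:digits}
\tfrac34\,\omega^{j_0}\le\Bigl|\sum_{j\ge1}\omega^je_j\Bigr|\le\tfrac54\,Q\,\omega^{j_0}.
\end{equation}

Impose \eqref{eq:skel} on the first track of the word with $p=7$, and on the second with $p=11$. Put $g=g_7+g_{11}$. Write $\tau_k$ for the third track, and define
\begin{align*}
H(k)&=\sum_{j\ge1}\omega^j\bigl(\mathrm{right}(\tau_{k+j})-\mathrm{left}(\tau_{k+7j})\bigr),\\
V(k)&=\sum_{j\ge1}\omega^j\bigl(\mathrm{top}(\tau_{k+j})-\mathrm{bottom}(\tau_{k+11j})\bigr),\\
F(k)&=\sum_{j\ge1}\omega^j\,\id(\tau_{k+j}).
\end{align*}
For an input of the machine, put $\tau^*_j=\Theta(\nu_7(j),\nu_{11}(j))$ and $N=7^{i_0}$, and compute the rationals
\[
\underline c=\sum_{j=1}^N\omega^j\,\id(\tau^*_j),\qquad\overline c=\underline c+\omega^N/4 .
\]
Both lie in $[0,1/2]$. Impose, for every $k$,
\begin{equation}\label{eq:check}
|H(k)|\le Qg(k),\qquad|V(k)|\le Qg(k),\qquad
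\underline c-Qg(k)\le F(k)\le\overline c+Qg(k).
\end{equation}
For each value of $w_k$, the tolerance $g(k)$ is a fixed linear combination of probes. Hence \eqref{eq:skel} and \eqref{eq:check} form a finite list of rules. Their left sides do not depend on the input, and their thresholds are $0$, $-\underline c$ or $\overline c$. Lemma~\ref{lem:real} supplies fixed matrices and the noise bounds $1$, $\epsilon'=1-\underline c/M$ and $\epsilon''=1+\overline c/M$. It remains to show that some word obeys the rules if and only if the machine does not halt.

\emph{Suppose the machine does not halt.} Use the words of Lemma~\ref{lem:skel}(ii) on the first two tracks, and the live tiles $\tau_k=\tau^*_k$ on the third. Fix $k$ and let $\Lambda=\min\{7^{\nu_7(k)},11^{\nu_{11}(k)}\}$. Then $g(k)\ge\frac32\mu^\Lambda$.

For $1\le j<\Lambda$, the integers $k+j$ and $j$ have the same exponents of $7$ and $11$, so $\tau_{k+j}=\tau^*_j$. Moreover, $\tau^*_{7j}$ and $\tau^*_{11j}$ are the right and upper neighbors of $\tau^*_j$ in $\Theta$. Let $F^*=\sum_{j\ge1}\omega^j\id(\tau^*_j)$, which lies in $[\underline c,\overline c]$. In each of the series $H(k)$, $V(k)$ and $F(k)-F^*$, all terms with $11j<\Lambda$ vanish. By \eqref{eq:digits} and $\omega=\mu^{11}$, each series has absolute value at most $\frac54Q\mu^\Lambda\le Qg(k)$. Thus \eqref{eq:check} holds.

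\emph{Suppose some word obeys the rules.} By Lemma~\ref{lem:skel}(i) and the Chinese remainder theorem, there are positions $k_\ell$ with $g(k_\ell)\to0$. Pass to a subsequence along which, for each $j\ge1$, the tile $\tau_{k_\ell+j}$ is eventually equal to a live tile $\tau'_j$. The series converge uniformly, so we may take limits in \eqref{eq:check}. The limits of $H$ and $V$ are zero, and \eqref{eq:digits} gives
\[
\mathrm{right}(\tau'_j)=\mathrm{left}(\tau'_{7j}),\qquad
\mathrm{top}(\tau'_j)=\mathrm{bottom}(\tau'_{11j})\qquad(j\ge1).
\]
The limit $F'=\sum_j\omega^j\id(\tau'_j)$ satisfies $|F'-\underline c|\le\omega^N/4$. If $\tau'_j\ne\tau^*_j$ for some $j\le N$, then \eqref{eq:digits} would give $|F'-\underline c|\ge\frac34\omega^N$. Hence $\tau'_j=\tau^*_j$ for all $j\le N$. Therefore $(i,h)\mapsto\tau'_{7^i11^h}$ is a tiling by live tiles that agrees with $\Theta$ at $(0,0),\dots,(i_0,0)$. By \eqref{eq:tiling}, the machine does not halt.
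\end{proof}

By Remark~\ref{rem:one}, the two fault modes in \eqref{eq:pair} cannot be reduced to one.

\begin{coro}\label{cor:nobound}
Among the pairs in Theorem~\ref{thm:und}, no computable function of $(\epsilon',\epsilon'')$ bounds the least horizon of the detectable ones. Some of the undetectable ones have no periodic joint trajectory.
\end{coro}

\begin{proof}
A computable bound would reduce detectability to one instance of $(\mathrm P_T)$. The existence of a joint trajectory with a given period is decided by finitely many LPs. If every undetectable pair had a periodic joint trajectory, searching for a period and for a horizon in parallel would decide detectability.
\end{proof}

Thus the converse theorem of \cite{HO} has no computable analogue for noisy models, and no computable stopping rule for the search over $T$ is always correct.

\subsection{Overall Scheme}

Algorithm~\ref{alg} combines the two outcomes of the cycle test. It is run offline.

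\begin{algorithm}[ht]
\caption{Deciding detectability away from the critical level}\label{alg}
Input: a family as in Definition~\ref{def:fam}, its constant $K$, and a level $\theta\ge0$.
\begin{enumerate}
\item Set $m=1$.
\item If $\Gamma_m(\theta)$ is acyclic, return ``detectable'' and $T=m+\ell$, where $\ell$ is the number of edges of its longest path.
\item If $\theta\ge KD/m$ and $\Gamma_m(\theta-KD/m)$ has a cycle, return ``undetectable''.
\item Increase $m$ by one and go to step 2.
\end{enumerate}
\end{algorithm}

\begin{coro}\label{cor:alg}
Every answer of Algorithm~\ref{alg} is correct. If $\theta\ne\theta^*$, it stops no later than the first $m>KD/|\theta-\theta^*|$. No algorithm stops with the correct answer for all families and all levels.
\end{coro}

\begin{proof}
Correctness follows from Theorem~\ref{thm:main}(i) and (ii). Let $KD/m<|\theta-\theta^*|$. If $\theta<\theta^*$, then \eqref{eq:sandwich} gives $\theta<\lambda_m$, and step 2 returns. If $\theta>\theta^*$, then $\theta-KD/m>\theta^*\ge\lambda_m\ge0$, and step 3 returns. The last claim follows from Theorem~\ref{thm:und}.
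\end{proof}

The horizon returned can be used directly in the receding horizon monitor of \cite{HO}, although it need not be the least one. To certify that a given pair is undetectable, one must present it at a positive level of a family. This is possible if every state equation has some additive uncertainty or, under Assumption~\ref{a:stable}, if every noise interval has positive length.

\section{Generalizations}

The proof of Theorem~\ref{thm:main} uses little of the structure of \eqref{eq:swa}. We record two extensions.

\subsection{Convex Admissible Sets}

Let the boxes be replaced by compact convex sets, and let $D$ be the diameter of $\Z$ in the infinity norm. The sets $\Rel_v(\theta)$ are still convex. Hence Proposition~\ref{pro:avg}, parts (i) and (ii) of Theorem~\ref{thm:main}, and \eqref{eq:sandwich} hold with the same proofs. Each edge is then tested by a convex program.

\subsection{Weak Detectability}

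An indicator in the sense of \cite{HO} restricts the first $W$ fault modes to a set $\mathcal I$. For $m\ge W$, consider only the walks in $\Gamma_m(\theta)$ whose first edge respects $\mathcal I$. If all of them have at most $\ell$ edges, the proof of Theorem~\ref{thm:main}(i) shows that the fault is $(m+\ell)$-weak detectable.

Otherwise there is an infinite such walk, since the graph is finite. Apply the averaging of Proposition~\ref{pro:avg} at times $k\ge0$, using the trajectory $z^0$ in place of $z^a$ for $a<0$. Averaging leaves the modes unchanged. So at level $\theta+KD/m$, the fault is not $T$-weak detectable for any $T$.

\section{Illustrative Examples}\label{sec:ex}

The first example attains the bound in \eqref{eq:sandwich}. The second separates the cycle test from $(\mathrm P_T)$.

\subsection{A Storage Tank}

Let $x_{k+1}=x_k+u_k$ describe a tank, and let the fault add an inflow, so that $\bar x_{k+1}=\bar x_k+u_k+2$. Both states lie in $[0,D]$, the input lies in $[-2,0]$, and the outputs are zero. In the disturbance family at level $\theta\le1$, the difference $\bar x-x\in[-D,D]$ grows by at least $2-2\theta$ per step. A window of length $m$ therefore requires $m(1-\theta)\le D$. This condition also suffices: take $u_k=-1$, $x_0=D$, $\bar x_0=0$, and disturbances $\theta$ and $-\theta$, respectively. Hence
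\[
\theta^*=1,\qquad\lambda_m=1-D/m\quad(m\ge D),
\]
and the upper bound in \eqref{eq:sandwich} is an equality.

\subsection{A Counter}

Let $r\ge2$. Use the construction of Section~\ref{sec:eth} at level $0$, with registers $\xi$ and $\zeta$ from \eqref{eq:reg} of lengths $r+1$ and $2r+1$. Two outputs impose
\[
\sum_{l=1}^{r+1}\xi(l)=1,\qquad
\sum_{l=1}^r2^{l-1}\bigl(\zeta(l)-\zeta(l+r+1)\bigr)\ge1-2^r\bigl(1-\xi(r+1)\bigr).
\]
When the registers hold past modes, the first constraint says that consecutive modes $\#$ enclose exactly $r$ bits. The second says that these blocks, read as binary numbers, strictly increase.

The last output in a window of length $2r+2$ is determined by the preceding $2r+1$ modes. A cycle in $\Gamma_{2r+2}(0)$ would thus give an infinite increasing sequence of $r$-bit numbers. So the cycle test proves detectability with $m=2r+2$. On the other hand, start with the blocks $0$ and $1$ in the registers and count up to $2^r-1$. This is a joint trajectory, so $(\mathrm P_T)$ is feasible for all
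\[
T\le(2^r-2)(r+1).
\]
Each model has only $3r+2$ states and two outputs, and $S=3$.

\section{Conclusions and Discussion}

For bounded SWA models, the LPs behind a single instance of $(\mathrm P_m)$ carry information about every horizon. Their cycle structure locates the critical level of additive uncertainty within $D/m$. For uniformly stable models with invariant state boxes, it locates the critical level of measurement noise within $KD/m$. Detectability is therefore decidable away from the critical level, and Theorem~\ref{thm:und} shows that this restriction is necessary.

Our comparison with $(\mathrm P_T)$ concerns window length and worst-case cost. Building $\Gamma_m$ can take longer than solving $(\mathrm P_m)$ with a good solver, and we have not run numerical experiments. The fixed pair in Theorem~\ref{thm:und} has a large dimension and many outputs. We do not know the least dimension for which pairs of the form \eqref{eq:pair} give an undecidable problem.

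\begin{thebibliography}{99}

\bibitem{HO} F.~Harirchi and N.~Ozay. Guaranteed model-based fault detection in cyber-physical systems: A model invalidation approach. \emph{Automatica}, 93, 2018. arXiv:1609.05921.

\bibitem{HYO} F.~Harirchi, S.~Z. Yong, and N.~Ozay. Guaranteed fault detection and isolation for switched affine models. In \emph{IEEE CDC}, 2017. arXiv:1704.05947.

\bibitem{YO} L.~Yang and N.~Ozay. Fault detectability analysis of switched affine systems with linear temporal logic constraints. In \emph{IEEE CDC}, 2019.

\bibitem{JBXY} Z.~Jin, N.~Baharisangari, Z.~Xu, and S.~Z. Yong. Data-driven model discrimination of switched nonlinear systems with temporal logic inference. arXiv:2306.09966, 2023.

\bibitem{MR} T.~Moor and J.~Raisch. Supervisory control of hybrid systems within a behavioural framework. \emph{Systems \& Control Letters}, 38, 1999.

\bibitem{AJPR} A.~A. Ahmadi, R.~M. Jungers, P.~A. Parrilo, and M.~Roozbehani. Joint spectral radius and path-complete graph Lyapunov functions. \emph{SIAM J. Control Optim.}, 52, 2014.

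\bibitem{NBBJ} L.~Ninite, A.~Banse, G.~O. Berger, and R.~M. Jungers. A path-complete approach for optimal control of switched systems. arXiv:2602.04310, 2026.

\bibitem{LGG} E.~Le~Corronc, A.~Girard, and G.~Goessler. Mode sequences as symbolic states in abstractions of incrementally stable switched systems. In \emph{IEEE CDC}, 2013.

\bibitem{Fr} M.~Fr\"anzle. Analysis of hybrid systems: An ounce of realism can save an infinity of states. In \emph{Computer Science Logic}, 1999.

\bibitem{AB} E.~Asarin and A.~Bouajjani. Perturbed Turing machines and hybrid systems. In \emph{IEEE LICS}, 2001.

\bibitem{Bl} M.~Blanc. PSPACE-completeness of the reachability relation of robust dynamical systems. arXiv:2610.26206, 2026.

\bibitem{BBKPT} V.~D. Blondel, O.~Bournez, P.~Koiran, C.~H. Papadimitriou, and J.~N. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. \emph{Theoret. Comput. Sci.}, 255, 2001.

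\bibitem{FOPSW} N.~Fijalkow, J.~Ouaknine, A.~Pouly, J.~Sousa-Pinto, and J.~Worrell. On the decidability of reachability in linear time-invariant systems. In \emph{HSCC}, 2019. arXiv:1802.06575.

\bibitem{WT} X.~Wang and H.~Tan. The arithmetic of nontermination in linear constraint loops. arXiv:2612.23692, 2026.

\bibitem{Ho} P.~K. Hooper. The undecidability of the Turing machine immortality problem. \emph{J. Symbolic Logic}, 31, 1966.

\bibitem{Ro} R.~M. Robinson. Undecidability and nonperiodicity for tilings of the plane. \emph{Invent. Math.}, 12, 1971.

\bibitem{BCC} P.~Borwein, S.~K.~K. Choi, and M.~Coons. Completely multiplicative functions taking values in $\{-1,1\}$. \emph{Trans. Amer. Math. Soc.}, 362, 2010.

\bibitem{PSSS} Y.~Peres, J.~Schmeling, S.~Seuret, and B.~Solomyak. Dimensions of some fractals defined via the semigroup generated by 2 and 3. \emph{Israel J. Math.}, 199, 2014.

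\bibitem{OP} W.~Oettli and W.~Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. \emph{Numer. Math.}, 6, 1964.

\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.}, 62, 2001.

\end{thebibliography}

\end{document}
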